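\documentclass[runningheads]{llncs}

\usepackage{enumitem}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}
\usepackage{tikz}

\newcommand{\frog}{\textsc{FRoG}}
\newcommand{\win}{\textsc{FRoG/$\mathcal{R}$/Win}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\qedef}{\hfill$\diamond$}

\begin{document}

\title{A Short Proof that Winning in Sequential Routing Games is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Winning in Sequential Routing Games}
\institute{}
\maketitle

\begin{abstract}
In a sequential routing game, agents cross a network of FIFO queues and choose their routes one edge at a time. Ismaili showed that, when ties are broken by an order on the agents, it is PSPACE-complete to decide whether a given agent can guarantee arrival by a deadline. We give a short proof of this theorem, for both simultaneous and sequential decisions. Our network is layered, and the agent meets her deadline exactly when she shares no edge with anybody else. A quantified Boolean formula can then be encoded as in games of cops and robbers, with one opponent per variable and no queuing gadget. We also recover the PSPACE-hardness of approximating her best guaranteed delay within $n^{1-\varepsilon}$, or within any polynomial of $|V|$, for $n$ agents and $|V|$ vertices.
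\end{abstract}

\section{Introduction}

A driver who sees the traffic ahead can change her route at the next junction. \emph{Sequential routing games} \cite{cao} model this freedom. Each edge of a network is a first-in-first-out (FIFO) queue, and an agent who leaves one queue picks the next in view of the play so far. A basic question is whether a given agent has a \emph{winning strategy}, that is, one that brings her to her destination by a deadline whatever the others do.

Ismaili \cite[Th.~1]{ism18} proved that this question is PSPACE-complete. His reduction carries a truth value from a variable to a clause through a chain of delays. The chain is realized by a gadget, the \emph{loosener}, which synchronizes five classes of auxiliary agents with prescribed starting rounds and priorities. One must follow the delays through the gadget, and also check that the gadget offers no shortcut.

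The theorem can be proved without propagating any delay. We let one opponent per variable carry its truth value to the clauses in person. The network is layered, so it has no shortcuts and a lost round is never recovered. All that is left of the queuing dynamics is whether two paths share an edge.

\textbf{Related Work.}
For \emph{routing games over time}, where whole paths are chosen at the start, hardness results on best responses and equilibria appear in \cite{hoefer,werth,ism17}. \emph{Sequential routing games} were introduced by Cao, Chen, Chen and Wang \cite{cao}, who break ties by priorities on incoming edges and construct subgame perfect equilibria in acyclic networks with a common sink. The model below and the statements of Theorems~\ref{th:win} and~\ref{th:approx} are from \cite{ism18}, which contains the only earlier proofs of them that we know.

Our encoding of formulas is borrowed from \emph{pursuit games}, whose complexity is studied in \cite{gr,guard,fgp,mamino}. It is closest to a reduction of Mamino \cite{mamino}, in which a robber and one cop per variable descend parallel tracks, one level per move. The positions of the cops store an assignment, and the robber sets each universal variable by choosing a side of a diamond. Forcing a cop's move by a threat of escape is also a standard device in that literature. What we add is the observation that FIFO routing on a layered digraph implements such a pursuit directly. No result on pursuit games, and no lemma of \cite{ism18}, is used.

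\textbf{Our contributions.}
All edges have unit length and capacity, and all agents start in round $0$. The first two results are for ties broken by an order on the agents, with either simultaneous or sequential decisions.
\begin{enumerate}[leftmargin=16mm]
\item[\bf Th. 1] We reprove that deciding whether an agent has a winning strategy is PSPACE-complete. The proof also shows that hardness holds on acyclic digraphs in which all agents have the same sink.
\item[\bf Th. 2] Allowing several sinks, we recover the PSPACE-hardness of approximating her best guaranteed delay within $n^{1-\varepsilon}$, or within any polynomial of $|V|$.
\item[\bf Th. 3] The instances of Theorem~\ref{th:win} also give PSPACE-hardness when ties are broken by priorities on incoming edges, a case not covered in \cite{ism18}.
\end{enumerate}
The separate results of \cite{ism18} on best responses to fixed paths and on subgame perfect equilibria are not reproved here.

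\section{Preliminaries}

\begin{definition}[Sequential FIFO routing game]
A \frog\ consists of a finite digraph $G=(V,E)$ with $E\subseteq V\times V$, a set of agents $N=\{1,\ldots,n\}$, and for each agent $i$ a source $s_i$ and a sink $s_i^\ast\neq s_i$ reachable from $s_i$. Each edge holds a FIFO queue, initially empty.

In round $0$, every agent is at her source and joins the queue of an outgoing edge of her choice. At the start of each round $r\geq1$, the first agent of each non-empty queue leaves it; we say that she is \emph{at} the head $v$ of that edge in round $r$. If $v$ is her sink, she exits with \emph{total delay} $r$. Otherwise she chooses an edge leaving $v$, if there is one, and joins the end of its queue in the same round. An agent who never reaches her sink has total delay $\infty$.\qedef
\end{definition}

\subsection{Tie-breaking and Information}

The game comes with a priority order $1\succ\cdots\succ n$. Agents who enter the same edge in the same round are queued in this order. We consider two rules.
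\begin{enumerate}[leftmargin=11mm]
\item[(RO)] The decisions of a round are simultaneous. Each agent knows what happened in all earlier rounds.
\item[(RR)] The decisions of a round are taken in order of priority. Each agent also knows the decisions already taken in the current round.
\end{enumerate}
A \emph{strategy} $\sigma_i$ gives each decision of agent $i$ as a function of what she knows. Together with strategies $\bm{\sigma}_{-i}$ for the other agents, it determines a play, and hence her total delay $C_i(\sigma_i,\bm{\sigma}_{-i})$.

\subsection{Computational Problems}

The \emph{best guaranteed delay} of agent $i$ is
\[
\val_i=\min_{\sigma_i}\ \max_{\bm{\sigma}_{-i}}\ C_i(\sigma_i,\bm{\sigma}_{-i}).
\]
For a rule $\mathcal{R}$, the problem \win\ is: given a \frog, an agent $i$ and a threshold $\theta\in\mathbb{N}$, decide whether $\val_i\leq\theta$. To \emph{approximate $\val_i$ within $\rho$} is to compute a number between $\val_i$ and $\rho\cdot\val_i$.

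We use one external result \cite{sm,gj}: it is PSPACE-complete to decide whether a quantified Boolean formula
\[
\Phi=Q_1x_1\cdots Q_mx_m\ (K_1\wedge\cdots\wedge K_p)
\]
is true, where $Q_k\in\{\exists,\forall\}$ and each clause $K_j$ is a disjunction of literals over $x_1,\ldots,x_m$. Since PSPACE is closed under complement, deciding whether $\Phi$ is \emph{false} is PSPACE-complete too.

\section{The Complexity of Winning Strategies}

\begin{theorem}\label{th:win}
Under each of the rules (RO) and (RR), \win\ is PSPACE-complete. It remains so when $G$ is acyclic and all agents have the same sink.
\end{theorem}

Definition~\ref{def:game} builds a game from a formula $\Phi$. Lemma~\ref{lem:time} disposes of the queues, and Lemma~\ref{lem:game} shows that the distinguished agent wins if and only if $\Phi$ is false. Both lemmas hold under both rules, with the same proofs.

\begin{definition}[The game of a formula]\label{def:game}
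Let $k$ range over $1,\ldots,m$, let $\ell$ range over $\{x_k,\neg x_k\}$, and let $j$ range over $1,\ldots,p$. Take the following vertices, each with a \emph{level}.
\[
\setlength{\arraycolsep}{3pt}
\begin{array}{c|cccccccc}
\text{vertex}& s_k & u_k & g_k & a_\ell & u_{m+1},\,b_\ell & c_\ell & d_j & t\\
\hline
\text{level}& 0 & 3k-3 & 3k-2 & 3k-1 & 3m & 3m+1 & 3m+2 & 3m+3
\end{array}
\]
A \emph{road} $v\to w$ is a directed path from $v$ to $w$ through one new vertex on each level strictly between theirs. The digraph consists of these roads (Fig.~\ref{fig:game}):
\begin{enumerate}
\item $u_k\to a_\ell\to u_{k+1}$ and $u_{m+1}\to d_j\to t$;
\item $s_k\to g_k\to b_\ell\to c_\ell\to t$;
\item $c_\ell\to d_j$, whenever $\ell$ occurs in $K_j$;
\item $a_\ell\to b_\ell$, whenever $Q_k=\forall$.
\end{enumerate}
There are $m+1$ agents, all with sink $t$. Agent $k\leq m$, called \emph{guard $k$}, starts at $s_k$. Agent $m+1$, the \emph{runner}, starts at $u_1$ and has the lowest priority. Her threshold is $\theta=3m+3$.\qedef
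\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.92,>=stealth,every node/.style={inner sep=2pt}]
\node (s) at (-2.2,0) {$s_k$};
\node (g) at (-1.1,0) {$g_k$};
\node (u) at (0,0) {$u_k$};
\node (ap) at (1.6,0.55) {$a_{x_k}$};
\node (an) at (1.6,-0.55) {$a_{\neg x_k}$};
\node (v) at (3.3,0) {$u_{k+1}$};
\node (w) at (5.3,0) {$u_{m+1}$};
\node (bp) at (5.3,1.4) {$b_{x_k}$};
\node (bn) at (5.3,-1.4) {$b_{\neg x_k}$};
\node (cp) at (6.8,1.4) {$c_{x_k}$};
\node (cn) at (6.8,-1.4) {$c_{\neg x_k}$};
\node (d) at (8.1,0) {$d_j$};
\node (t) at (9.5,0) {$t$};
\draw[->] (s) -- (g);
\draw[->] (g) |- (bp);
\draw[->] (g) |- (bn);
\draw[->] (u) -- (ap);
\draw[->] (u) -- (an);
\draw[->] (ap) -- (v);
\draw[->] (an) -- (v);
\draw[dotted,thick] (v) -- (w);
\draw[->] (w) -- (d);
\draw[->,dashed] (ap) -- (bp);
\draw[->,dashed] (an) -- (bn);
\draw[->,very thick] (bp) -- (cp);
\draw[->,very thick] (bn) -- (cn);
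\draw[->,very thick] (d) -- (t);
\draw[->] (cp) -- (d);
\draw[->] (cp) -| (t);
\draw[->] (cn) -| (t);
\end{tikzpicture}
\caption{The roads for a variable $x_k$ and a clause $K_j$ that contains the literal $x_k$. Dashed roads exist only if $x_k$ is universal. The guards block the runner on the bold roads, which are single edges.}
\label{fig:game}
\end{figure}

All sources have level $0$, every edge climbs one level, and $t$ is the only vertex without an outgoing edge. So the digraph is acyclic, and in every play each agent follows a path to $t$. An agent is \emph{on time} at a vertex of level $r$ if she is there in round $r$, and \emph{late} if she is there in a later round.

\begin{lemma}\label{lem:time}
In every play, each guard is on time at every vertex of his path before $t$. If the runner's path shares no edge with a guard's path, she is always on time and her total delay is $\theta$. Otherwise her total delay exceeds $\theta$.
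\end{lemma}

\begin{proof}[Lemma \ref{lem:time}]
Crossing an edge takes at least one round, so nobody is ever early and a late agent stays late. Hence an agent who enters an edge on time reaches its head on time if and only if no agent of higher priority enters it in the same round. The guards have priority over the runner, and two guards can share only an edge $(d_j,t)$. This proves the first claim. The runner therefore stays on time until she enters an edge of some guard's path. If she does, that guard enters it in the same round and makes her late.\qed
\end{proof}

\begin{lemma}\label{lem:game}
If $\Phi$ is false, the runner can guarantee total delay $\theta$. If $\Phi$ is true, the guards have strategies that force her total delay to exceed $\theta$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:game}]
By Lemma~\ref{lem:time}, as long as the runner keeps to the roads of item~1, the play runs as follows for $k=1,\ldots,m$.
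\begin{itemize}
\item In round $3k-3$, the runner \emph{announces} a literal $\ell\in\{x_k,\neg x_k\}$ by taking the road $u_k\to a_\ell$.
\item In round $3k-2$, guard $k$ chooses a literal $\ell_k\in\{x_k,\neg x_k\}$ by taking the road $g_k\to b_{\ell_k}$.
\item In round $3k-1$, the runner continues to $u_{k+1}$. If $Q_k=\forall$, she may instead \emph{escape} along the road $a_\ell\to b_\ell$.
\end{itemize}
If she never escapes, she \emph{challenges} a clause $K_j$ in round $3m$ by taking the road $u_{m+1}\to d_j$. In round $3m+1$, guard $k$ is at $c_{\ell_k}$, and he can move to $d_j$ if and only if $\ell_k$ occurs in $K_j$. The strategies below use only decisions from earlier rounds, so they are available under both rules.

Let $\Phi_k$ be obtained from $\Phi$ by deleting the first $k$ quantifiers and making $\ell_1,\ldots,\ell_k$ true. In particular, $\Phi_0=\Phi$.

\smallskip
($\Phi$ false.) The runner keeps $\Phi_k$ false until she can escape. Suppose she is at $u_k$ and $\Phi_{k-1}$ is false. If $Q_k=\exists$, then $\Phi_k$ is false for either choice of $\ell_k$, so she announces either literal and continues. If $Q_k=\forall$, she announces a literal $\ell$ such that $\ell_k=\ell$ makes $\Phi_k$ false. If guard $k$ chooses $\ell$, she continues. If he does not, she escapes along the roads $a_\ell\to b_\ell\to c_\ell\to t$, whose edges no guard can now reach.

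If she never escapes, $\Phi_m$ is false. She then challenges a clause $K_j$ containing none of $\ell_1,\ldots,\ell_m$, and no guard can reach $d_j$. In both cases her path shares no edge with a guard's path, so her total delay is $\theta$.

\smallskip
($\Phi$ true.) The guards keep $\Phi_k$ true. Suppose $\Phi_{k-1}$ is true. If $Q_k=\exists$, guard $k$ chooses $\ell_k$ so that $\Phi_k$ is true. If $Q_k=\forall$, both choices make $\Phi_k$ true, and he copies the literal that the runner has just announced (he chooses $x_k$ if she has already escaped). If the runner challenges $K_j$, every guard who can move to $d_j$ does so. In all other cases the guards take the roads $c_{\ell_k}\to t$.

If the runner escapes at variable $x_k$, she shares the edge $(b_{\ell_k},c_{\ell_k})$ with guard $k$. Otherwise she challenges some clause $K_j$. Since $\Phi_m$ is true, $K_j$ contains some $\ell_k$, and she shares the edge $(d_j,t)$ with guard $k$. In both cases her total delay exceeds $\theta$.\qed
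\end{proof}

\begin{proof}[Theorem \ref{th:win}]
The game of Definition~\ref{def:game} has $O(m^2+p)$ vertices and is computable from $\Phi$ in polynomial time. Hardness follows from Lemma~\ref{lem:game}.

Membership is the usual game-tree search, as in \cite{ism18}. In any \frog, crossing an edge takes at most $n$ rounds, so following a fixed simple path gives $\val_i\leq n|V|$. We may thus assume $\theta<n|V|$. Consider the tree of all plays up to round $\theta$, with one decision per node. Within a round, list the decisions by priority under (RR), and put that of agent $i$ first under (RO). Make her nodes OR-nodes and the others AND-nodes. A leaf is true if she has reached her sink.

Under either rule, a strategy of agent $i$ amounts to a choice of one child at each OR-node. Every branch consistent with this choice is produced by some $\bm{\sigma}_{-i}$, because the other agents can simply follow that branch. So the root is true if and only if $\val_i\leq\theta$. The tree has depth at most $n(\theta+1)$, and depth-first search evaluates it in polynomial space.\qed
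\end{proof}

We turn to approximation. As in \cite{ism18}, we punish a late runner by a crowd that arrives just behind her schedule. To form a large crowd with few vertices and no starting times, we let it arrive in stages, each of which doubles her lateness.

\begin{theorem}\label{th:approx}
Fix $\varepsilon>0$ and a polynomial $q$. Under each of the rules (RO) and (RR), approximating $\val_i$ within $n^{1-\varepsilon}$ is PSPACE-hard, and so is approximating it within $q(|V|)$.
\end{theorem}

\begin{proof}[Theorem \ref{th:approx}]
Take the game of $\Phi$ and an integer $L\geq1$, and put $M=2^L$. Append a path $t=z_0,z_1,\ldots,z_L$. The runner's sink becomes $z_L$, while the guards still exit at $t$. For each $h=1,\ldots,L$, add two new paths of $\theta+h$ edges that end at $z_{h-1}$. At the start of each, place $M$ new agents with sink $z_h$ and with priority over the runner. These agents have no choices and never enter an old edge, so Lemma~\ref{lem:game} still governs the runner's arrival at $t$. Each new path delivers one agent per round. Hence two new agents enter $(z_{h-1},z_h)$ in each of the rounds $\theta+h,\ldots,\theta+h+M-1$.

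Let the runner be at $z_h$ in round $\theta+h+\delta_h$. Then $0\leq\delta_0\leq\cdots\leq\delta_L$. If $\delta_{h-1}=0$, she is the first to enter $(z_{h-1},z_h)$, so $\delta_h=0$. If $1\leq\delta_{h-1}\leq M$, then $2\delta_{h-1}$ agents enter that edge ahead of her. They leave it one per round, none before round $\theta+h+1$, so $\delta_h\geq2\delta_{h-1}$. Thus $\delta_0=0$ gives $\delta_L=0$, while $\delta_0\geq1$ gives $\delta_L\geq M$. By Lemma~\ref{lem:game}, the runner $i$ has
\[
\val_i=\theta+L\ \text{ if $\Phi$ is false},\qquad
\val_i\geq\theta+L+M\ \text{ if $\Phi$ is true}.
\]

Let $S\geq\theta$ be the number of vertices in the game of $\Phi$. We may assume $\varepsilon<1$. Fix an integer $\gamma>\max\{1/\varepsilon,\,1+\deg q\}$ and take $L=\lceil\gamma\log_2S\rceil$. The new game has $|V|=O(S\log S)$ and $n=O(S^\gamma\log S)$, and is built in polynomial time. The ratio between the two cases exceeds $M/(\theta+L)=\Omega(S^{\gamma-1})$, whereas $n^{1-\varepsilon}$ and $q(|V|)$ are both $o(S^{\gamma-1})$. So either approximation decides $\Phi$ once $S$ exceeds a constant. Smaller formulas are decided directly.\qed
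\end{proof}

\section{Conclusion}

Winning strategies are already hard to decide in games where the only congestion that matters is a single lost tie. For this reason the reduction depends little on how ties are broken. Consider the rule (RE) of \cite{cao}: decisions are simultaneous, each vertex has a priority order on its incoming edges, and agents entering an edge together are queued by the edges they come from. Under (RE), best responses to fixed paths are computable in polynomial time \cite[Th.~4]{ism18}. Against adaptive opponents the problem is hard.

\begin{theorem}\label{th:re}
\textsc{FRoG/RE/Win} is PSPACE-hard, even when $G$ is acyclic and all agents have the same sink.
\end{theorem}

\begin{proof}[Theorem \ref{th:re}]
Use the game of Definition~\ref{def:game}. Its sources are distinct, so there is no tie in round $0$. Give the last edge of each road $a_\ell\to b_\ell$ and $u_{m+1}\to d_j$ the lowest priority at its head, and use the strategies of Lemma~\ref{lem:game}.

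If $\Phi$ is false, the runner shares no edge with a guard and arrives in round $\theta$. If $\Phi$ is true, the first edge she shares with a guard is either $(b_\ell,c_\ell)$, reached by the road from $a_\ell$, or $(d_j,t)$, reached by the road from $u_{m+1}$. No tie occurs at a lower level, so she and the guard both enter this edge on time. She loses the tie and arrives after round $\theta$.\qed
\end{proof}

The guards in our games are adversaries in the worst-case sense: they gain nothing by blocking the runner. The construction therefore does not by itself yield the hardness of subgame perfect equilibria stated in \cite[Th.~3]{ism18}.

\end{document}
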